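# Sharp Bounds and Fast Decoding for Stochastic Threshold Group Testing with a Growing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive threshold group testing with a Bernoulli gap. A pool tests negative if it holds at most $l$ defectives, positive if it holds at least $u$, and returns a fair coin otherwise. For $d$ defectives among $n$ items and $l=o(d)$, Chan, Cai, Bakshi, Jaggi and Saligrama gave a scheme with $O(\sqrt l\,d\ln n)$ tests, a number later reduced to $O(d\ln n)$. We find the optimal leading constant when $d\le n^\theta$ for a fixed $\theta<1$, $l\to\infty$, $l=o(d)$ and $(u-l-1)/\sqrt l\to\gamma\in[0,\infty]$. If $d$ is known, exact recovery takes $(1+o(1))\,d\ln(n/d)/C(\gamma)$ tests, for an explicit $C(\gamma)\in[\ln(5/4),\ln 2]$. We also find the constant when $\gamma<\infty$ and $d$ is known only within a constant factor. In that case order $\sqrt l\,d\ln n$ tests are necessary. Both lower bounds hold for all non-adaptive designs. Both are attained, within any fixed factor above one, with decoding time $d(\ln n)^{O(1)}$, given random access to the design and the outcomes.

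## I. Introduction

**Classical Group Testing:** An unknown set $\mathcal D$ of $d$ defectives is to be found among $n$ items, and a test reveals whether a chosen pool meets $\mathcal D$ [1]. A scheme is non-adaptive if all its pools are fixed in advance. For $d=n^\theta$ the optimal number of such tests is known asymptotically [2]. A separate line of work seeks decoders whose running time is nearly linear in $d$ [3], [4], [5].

**Threshold Group Testing:** Damaschke [6] introduced two thresholds $l<u$, with arbitrary outcomes in the gap of size $g=u-l-1$ between them. Sharp results have recently appeared for a constant threshold and $g=0$. Van der Hofstad, Müller and Riddlesden [7] located the phase transition of the constant-column design, subject in general to an analytic condition. Coja-Oghlan et al. [8] attained that number of tests in polynomial time. Tran, McMorrow and Scarlett [9] reached the counting bound in a stronger model, where each test may choose its own threshold.

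**Stochastic Threshold Group Testing:** Chan et al. [10] made the outcomes in the gap random. For fair coins and $l=o(d)$, their main theorem achieves error probability $\epsilon$ with $O(\ln(1/\epsilon)\sqrt l\,d\ln n)$ non-adaptive tests and decoding time $O(n\ln(n/\epsilon))$. Reisizadeh, Abdalla and Pedarsani [11] obtained sublinear decoding with $\Theta(\sqrt u\,d\ln^3n)$ tests.

The general theorem of Cheng, Jaggi and Zhou [12] gives $O(d\ln(n/\epsilon))$ tests for this model, with decoding time $O(nd\ln(n/\epsilon))$. This settles the order of the number of tests but not the constant. Their scheme needs the value of $d$, and they leave open the case where $d$ is known only up to a multiplicative factor. We address the constant, the decoding time and the uncertainty in $d$, in the following setting.

**(A) Model:** Outcomes are independent given $\mathcal D$. A pool with $X$ defectives is positive with probability
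$$f(X)=\tfrac12\mathbf 1\{X>l\}+\tfrac12\mathbf 1\{X\ge u\}.$$
The thresholds are known. Throughout, $n\to\infty$ and
$$d\le n^\theta\ \ (\theta<1\text{ fixed}),\qquad l\to\infty,\qquad l=o(d),\qquad g/\sqrt l\to\gamma\in[0,\infty].\tag{1}$$

**(B) Guarantee:** Let $T^*(\epsilon)$ be the least number of tests in a randomized non-adaptive scheme that recovers each admissible $\mathcal D$ exactly with probability at least $1-\epsilon$. Decoding time counts arithmetic operations and look-ups. The decoder has random access to the outcomes and to tables prepared with the design, which hold its random choices and numerical weights.

Let $h$ be the binary entropy in nats and $\Phi$ the standard normal distribution function. A test with $\Pr(X\le l)=a$ and $\Pr(X<u)=b$ has mutual information
$$I(a,b)=h\Big(\frac{a+b}2\Big)-(b-a)\ln2$$
between $X$ and its outcome. Define
$$I_\gamma(z)=I(\Phi(z),\Phi(z+\gamma)),\qquad C(\gamma)=\sup_z I_\gamma(z),\qquad A(\gamma)=\int_{\mathbb R}I_\gamma(z)\,dz .$$

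**Theorem 1 (Known number of defectives).** *Assume (1) and $|\mathcal D|=d$, and fix $\delta>0$.*

*(a) There is a non-adaptive scheme with at most $(1+\delta)\,d\ln(n/d)/C(\gamma)$ tests, error probability $o(1)$ and decoding time $d(\ln n)^{O(1)}$.*

*(b) For uniformly random $\mathcal D$, every non-adaptive scheme with at most $(1-\delta)\,d\ln(n/d)/C(\gamma)$ tests has error probability $1-o(1)$.*

**Theorem 2 (Approximately known number of defectives).** *Assume (1) with $\gamma<\infty$. Suppose it is known only that $d\le|\mathcal D|\le(1+\eta)d$, where $\eta=O(1)$ and $\eta\sqrt l\to\infty$. For every fixed $\epsilon\in(0,1)$,*
$$T^*(\epsilon)=(1-\epsilon+o(1))\,\frac{\eta\sqrt l\;d\ln(n/d)}{A(\gamma)} .$$
*For every fixed $\delta>0$ and large $n$, error probability at most $\epsilon$ is achieved with $(1+\delta)T^*(\epsilon)$ tests and decoding time $d(\ln n)^{O(1)}$.*

**Remark:** The exponent in the decoding times is an absolute constant. By Lemma 10, $C(\gamma)\ge\ln(5/4)$, so $4.49\,d\ln(n/d)$ tests suffice in Theorem 1 for every gap. For comparison, the two-stage adaptive scheme of [10] uses about $16e^2d\ln n$. If $g=o(\sqrt l)$, Theorem 1 meets the counting bound $\log_2\binom nd$ to first order, so adaptivity cannot improve it. Theorem 2 shows that the factor $\sqrt l$ is unavoidable once $d$ is uncertain by a constant factor. We do not treat bounded $l$.

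## II. Intuition

| Symbol | Meaning |
|---|---|
| $L$, $w$ | Number of divisions, and number of divisions in a window |
| $\mathcal D_i$ | Defectives in division $i$ |
| $Q$, $N$ | Alphabet size and length of the code that names the items |
| $p$, $M$, $q$ | Field size, number of tests and pool density of a batch |
| $\mathcal G$, $\hat d$ | Designer's guesses and decoder's estimate of the number of defectives |
| $\mathcal K$ | Items that the decoder currently takes to be defective |
| $X_t$, $U_t$, $Y_t$ | Numbers of items of $\mathcal D$ and of $\mathcal K$ in test $t$, and its outcome |

A random pool with mean count $l-z\sqrt l$ yields about $I_\gamma(z)$ nats. If $d$ is known, every pool can be given the best $z$. Otherwise the pool sizes must be spread over about $\eta\sqrt l$ units of $z$, and the integral of $I_\gamma$ replaces its maximum.

To avoid inspecting all $n$ items, we put them in buckets and name the items of each bucket by codewords, as in [3], [4]. Names are recovered one symbol at a time, as in [5], [13]. For a fixed position, the items sharing a bucket and a symbol form a *cell*. The task is to decide which cells hold a defective.

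Each cell lies in order $l$ tests, so scoring cells one by one is too slow. We therefore index tests by the points of a vector space and place cells on random hyperplanes. All hyperplane sums can be computed together by dynamic programming, a device used in [14] for frequency estimation. The resulting tests are only pairwise independent. Clipping and recentring the partial scores restores Gaussian tail bounds without losing signal.

To extract all the information in the tests we use spatial coupling with a seed and a clean-up step, as in [2], [8]. Divisions of the population are decoded in order. Each sees tests in which a fraction $0,1/w,\dots,(w-1)/w$ of the defectives is already known, and the information gained at these levels adds up to nearly $I_\gamma(z)$.

The clean-up makes each division exact before it is used again, so errors do not propagate. It is cheap because a good estimate of $\mathcal D$ identifies the few tests that lie near the threshold. It is fast because it follows the expander sketch of [15], in the form given in [16].

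For Theorem 1(b), we reveal a little about $\mathcal D$ so that most pairs of tests become nearly independent. This is the pinning idea of [17], [18]. An information-density argument of the kind used in [19] then applies.

## III. Algorithm for Theorem 1

**Batches.** Let a set of items be partitioned into cells, some possibly empty. Let $p$ be prime, $M=p^m$, $0<q\le1/p$ and $v=p^{-1}(1-p^{-1})$. A *$(p,M,q)$-batch* has $M$ tests, indexed by $t\in\mathbb F_p^m$. Independently, each cell $c$ is *active* with probability $pq$ and receives a uniform label $(a_c,b_c)\in\mathbb F_p^m\times\mathbb F_p$. Test $t$ pools the active cells with $\langle a_c,t\rangle=b_c$. For $\psi:\mathbb F_p^m\to\mathbb R$ put
$$\hat\psi(a,b)=\frac1{\sqrt{Mv}}\sum_t\Big(\mathbf 1\{\langle a,t\rangle=b\}-\frac1p\Big)\psi(t),\qquad \hat\psi(c)=\hat\psi(a_c,b_c).$$

**Weights.** Let $(B_\tau)$ be a standard Brownian motion and $\Lambda>0$. For $z\in\mathbb R$ and $0\le\tau<1$ define
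$$P_{z,\tau}(y)=\tfrac12\Phi\Big(\frac{y-z}{\sqrt{1-\tau}}\Big)+\tfrac12\Phi\Big(\frac{y-z-\gamma}{\sqrt{1-\tau}}\Big),$$
$$\kappa_{z,\tau}=\min\Big\{\Lambda,\ \frac{P'_{z,\tau}}{P_{z,\tau}(1-P_{z,\tau})}\Big\},\qquad J(z,\tau)=\mathbb E\big[(\kappa_{z,\tau}P'_{z,\tau})(B_\tau)\big].$$

**Parameters.** We describe the algorithm so that it also serves for Theorem 2. The designer has a finite set $\mathcal G$ of real guesses for $|\mathcal D|$. The decoder has an integer estimate $\hat d$, independent of the tests below. For Theorem 1 there will be a single guess, and $\hat d=d$.

Fix constants $\delta\in(0,1/2)$, $z_0\ge0$, $\Lambda,\Gamma>0$ and $w\in\mathbb N$. Put $z_x=\sqrt l\,(1-\hat d/x)$, and call $x\in\mathcal G$ *used* if $|z_x|\le z_0$. We assume that $|\mathcal D|$ and all guesses are $\Theta(d)$, that $O(1)$ guesses are used, and that
$$\hat d-|\mathcal D|=o(d/\sqrt l),\qquad \frac1w\sum_{x\text{ used}}\sum_{k=0}^{w-1}J(z_x,k/w)\ge2(1-\delta)\Gamma.\tag{2}$$

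For some $\alpha=\alpha(\delta)\in(0,1/2)$ and all large lengths, concatenation [20] gives binary codes of rate at least $1-\delta$ that are encoded, and decoded from a fraction $\alpha$ of errors, in polynomial time. Choose a power of two $Q$ with
$$Q^{-\delta}+\frac{2}{\delta^2\ln Q}\le\frac\alpha4.\tag{3}$$
Let $p$ be the largest prime at most $\min\{\ln l,\sqrt{d/l}\}$, and let $M$ be the largest power of $p$ at most $l$. Set
$$N=\Big\lceil\frac{\ln(n/d)}{(1-\delta)\ln Q}\Big\rceil,\qquad \beta=\frac{\ln Q}{(1-\delta)^4w\Gamma},\qquad \mu=\sqrt{Mv/l}.$$
Then $p\to\infty$ and $1/(2p^2)\le\mu^2\le1/p$. In particular $\mu\to0$ and $l^{-1/4}=o(\mu)$. Two more constants, $L\ge w$ and $\zeta\in(0,1/2]$, are chosen in Lemma 9.

**Encoder/Testing scheme:**

1. Permute the items uniformly at random and split them into $L$ divisions, as equally as possible. Split the divisions into buckets of size at most $\lceil n/(d\ln n)\rceil$, with $O(d\ln n)$ buckets in all. A *window* is a run of $w$ cyclically consecutive divisions.

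2. Take the binary code of length $N\log_2Q$ and group its bits into $N$ symbols. It has at least $n/d$ codewords and corrects $\alpha N$ symbol errors. Give the items of each bucket distinct codewords. At position $j\le N$, the cell of an item is the pair formed by its bucket and its $j$-th symbol.

3. For each guess $x$, put $q_x=lL/(wx)$. For each window and position, perform $R_x=\lceil\beta/(\mu^2pq_x)\rceil$ independent $(p,M,q_x)$-batches on the cells of that window.

4. For each guess $x$ and each division, perform the clean-up tests of Lemma 8 with density $lL/x$. Use its cold start for divisions $1,\dots,w-1$, and its warm start with parameter $\zeta$ for the rest.

**Decoder:** Fix one used guess for all clean-up steps, and recover $\mathcal D_1,\dots,\mathcal D_{w-1}$ by the cold start. Then do the following for $i=w,\dots,L$.

1. For each $k=0,\dots,w-1$, take the window starting at division $i-k$. Let $\mathcal K$ consist of the defectives found in divisions $i-k,\dots,i-1$. For each used $x$ and each of its batches on this window, put $z=z_x$, $\tau=k/w$ and
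$$\tilde U_t=\frac{U_t-\tau(l-z\sqrt l)}{\sqrt l},\qquad \psi(t)=\kappa_{z,\tau}(\tilde U_t)\big(Y_t-P_{z,\tau}(\tilde U_t)\big).$$
Let clip denote projection onto $[-\mu^{-1/2},\mu^{-1/2}]$. Give each active cell $c$ of division $i$ the value
$$Z(c)=\operatorname{clip}\hat\psi(c)-\frac1{pM}\sum_{a,b}\operatorname{clip}\hat\psi(a,b).$$

2. Let $S(c)=\mu\sum Z(c)$, summed over the batches of step 1 in which $c$ is active. Accept $c$ if $S(c)\ge(1-\delta)\sigma^2$, where
$$\sigma^2=\beta\sum_{x\text{ used}}\sum_{k=0}^{w-1}J(z_x,k/w)\ \ge\ \frac{2\ln Q}{(1-\delta)^3}.\tag{4}$$

3. For each bucket and position, read the symbol of the accepted cell if there is exactly one, and a blank otherwise. Discard buckets with more than $\alpha N$ blanks. In each other bucket, fill the blanks arbitrarily and decode to at most one item. Let $\mathcal K_i$ be the set of these items.

4. Recover $\mathcal D_i$ from $\mathcal K_i$ by the warm start.

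## IV. Proof of Theorem 1

We use two standard facts about a binomial variable $X$ with variance $V$. Its largest point mass is $O((1+V)^{-1/2})$. As $V\to\infty$, the local limit theorem gives $\sup_j|\sqrt V\Pr(X=j)-\Phi'((j-\mathbb EX)/\sqrt V)|\to0$.

**Definition 1.** The permutation is *typical* if $\big||\mathcal D_i|-|\mathcal D|/L\big|\le d^{3/4}l^{-1/4}$ for all $i$, and at most $d/\sqrt{\ln n}$ ordered pairs of distinct defectives share a bucket.

Each $|\mathcal D_i|$ has variance $O(d)$, and the expected number of such pairs is $O(d/\ln n)$. Since $l=o(d)$, the permutation is typical with probability $1-o(1)$. In that case $|\mathcal D_i|=\hat d/L+o(d/\sqrt l)$.

**Lemma 3.** *The function $J$ is nonnegative and continuous on $\mathbb R\times[0,1)$. As $\Lambda\to\infty$, the integral $\int_0^1J(z,\tau)\,d\tau$ increases to $2I_\gamma(z)$.*

*Proof.* Continuity follows by dominated convergence. Let $F_z(y)=\frac12\mathbf 1\{y>z\}+\frac12\mathbf 1\{y>z+\gamma\}$. Then $P_{z,\tau}(B_\tau)=\mathbb E[F_z(B_1)\mid B_\tau]$ is a martingale in $(0,1)$, with differential $P'_{z,\tau}(B_\tau)\,dB_\tau$ and limit $F_z(B_1)$. We have $h''(y)=-1/(y(1-y))$, and $h$ is bounded. Itô's formula, with localization and monotone convergence, therefore gives
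$$\frac12\int_0^1\mathbb E\Big[\frac{(P'_{z,\tau})^2}{P_{z,\tau}(1-P_{z,\tau})}(B_\tau)\Big]d\tau=h(\mathbb EF_z(B_1))-\mathbb Eh(F_z(B_1))=I_\gamma(z).$$
Monotone convergence in $\Lambda$ finishes the proof. ∎

Next consider any batch, a fixed set $\mathcal K$, and a function $\psi(t)=\kappa(U_t)(Y_t-P(U_t))$ with $0\le\kappa\le\Lambda$ and $0\le P\le1$. Realize the outcomes as $Y_t=\mathbf 1\{\omega_t\le f(X_t)\}$, with independent uniform $\omega_t\in(0,1)$.

Let $c$ be a cell disjoint from $\mathcal K$ with at most one defective, and condition on $c$ being active. A superscript $0$ denotes a quantity recomputed after making the defective of $c$, if any, non-defective. Let $\mathcal A$ be the set of active cells, and put
$$s=\tfrac12\,\mathbb E\big[\kappa(U_t)\big(\mathbf 1\{X^0_t=l\}+\mathbf 1\{X^0_t=u-1\}\big)\bigm|\mathcal A\big].$$
This does not depend on $t$.

**Lemma 4.**

*(a) For any fixed function $\psi$ and a uniform label, $\hat\psi(a,b)$ has mean $0$ and second moment $M^{-1}\sum_t\psi(t)^2$. Hence $\mathbb E\hat\psi^0(c)=0$ and $\mathbb E\hat\psi^0(c)^2=\mathbb E\psi^0(t)^2$.*

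*(b) If $c$ holds a defective, then $\Delta=\hat\psi(c)-\hat\psi^0(c)$ satisfies*
$$\mathbb E[\Delta\mid\mathcal A]=\sqrt{Mv}\,s,\qquad \operatorname{Var}(\Delta\mid\mathcal A)\le\Lambda s.$$
*Also $\mathbb E(\psi(t)-\psi^0(t))^2\le\Lambda\,\mathbb Es$.*

*(c) If $n_1$ other cells hold exactly one defective each, then $\mathbb Es^2=O(\Lambda^2/(qn_1))$.*

*(d) Given the labels of the items of $\mathcal K$ in active cells, all $U_t$ and all $\hat\psi(a,b)$ can be computed in $O(mp^2M)$ operations, plus $O(1)$ per such item.*

*Proof.* For $t\ne t'$, the pair $(\langle a,t\rangle-b,\langle a,t'\rangle-b)$ is uniform on $\mathbb F_p^2$. So the indicators in $\hat\psi$ are pairwise independent, with mean $1/p$ and variance $v$. This gives (a), because $\psi^0$ is independent of the label of $c$. It also shows that any two pools are independent given $\mathcal A$.

For (b), we have
$$\psi(t)-\psi^0(t)=\mathbf 1\{\langle a_c,t\rangle=b_c\}\,\kappa(U_t)\,\mathbf 1\{f(X_t^0)<\omega_t\le f(X_t^0+1)\}.$$
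Given $\mathcal A$, these variables are pairwise independent, lie in $[0,\Lambda]$ and have mean $s/p$. Their sum, multiplied by $(1-1/p)/\sqrt{Mv}$, is $\Delta$. All three claims follow.

For (c), let $\nu\sim\mathrm{Bin}(n_1,pq)$ count the active cells among the $n_1$. Given $\mathcal A$, the count $X^0_t$ has an independent $\mathrm{Bin}(\nu,1/p)$ summand. Thus $s^2=O(\Lambda^2p/(1+\nu))$, and $\mathbb E(1+\nu)^{-1}\le1/(n_1pq)$.

For (d), consider the map $(\mathcal R G)(a,b)=\sum_tG(t,b-\langle a,t\rangle)$. It factors into $m$ maps, each replacing one coordinate $t_j$ by $a_j$ at a cost of $O(p^2M)$. The input $G(t,b)=\psi(t)\mathbf 1\{b=0\}$ yields all hyperplane sums of $\psi$. If instead $G(a,-b)$ counts the items of $\mathcal K$ in active cells labelled $(a,b)$, then $U_t=(\mathcal RG)(t,0)$. ∎

**Lemma 5.** *Fix a typical permutation, and run the decoder on division $i$ with the true defectives of the earlier divisions. A cell without defectives is accepted with probability at most $Q^{-1-\delta}+o(1)$. A cell with exactly one defective is rejected with probability at most $2/(\delta^2\ln Q)+o(1)$. Both bounds are uniform over cells and positions.*

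*Proof.* Consider one batch in which $c$ is active, with parameters $q=q_x$, $z=z_x$ and $\tau=k/w$. Write $J=J(z,\tau)$, and drop the subscripts of $\kappa$ and $P$. It suffices to prove each estimate along arbitrary subsequences on which $\tau$ is constant and $z$ converges.

*One test.* Put $V_t=X_t^0-U_t$. Given $\mathcal A$, the variables $U_t$ and $V_t$ are independent, since they come from different divisions. Let $d_{c'}$ be the number of defectives in cell $c'$. By typicality,
$$\sum_{c'} d_{c'}^2=O(d),\qquad \sum_{c':\,d_{c'}\ge2}d_{c'}^2=o(d).$$
The conditional means of $U_t$ and $V_t$ have variance at most $(q/p)\sum d_{c'}^2=o(l)$. By Chebyshev's and Markov's inequalities, $\mathcal A$ has the following properties with probability $1-o(1)$.

- The conditional means are $\tau(l-z\sqrt l)$ and $(1-\tau)(l-z\sqrt l)$, up to $o(\sqrt l)$.
- Cells with several defectives contribute conditional variance $o(l)$.
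- Cells with one defective contribute binomials of variances $(\tau+o(1))l$ and $(1-\tau+o(1))l$.

For such $\mathcal A$, the variable $\tilde U_t$ converges in law to $B_\tau$. Let $\varphi$ be the $N(0,1-\tau)$ density. Then
$$\sup_j\Big|\sqrt l\,\Pr(V_t=j\mid\mathcal A)-\varphi\Big(\frac{j-(1-\tau)(l-z\sqrt l)}{\sqrt l}\Big)\Big|\to0.$$
Indeed, the local limit theorem applies to the binomial part. Adding an independent variable of variance $o(l)$ only shifts its centre, because $\varphi$ is Lipschitz.

Substitute $j=l-U_t$ and $j=u-1-U_t$. We find that $\sqrt l\,s$ differs by $o(1)$, in probability, from
$$\tfrac12\,\mathbb E\big[\kappa(B_\tau)\big(\varphi(z-B_\tau)+\varphi(z+\gamma-B_\tau)\big)\big]=J.$$
By Lemma 4(c), $\sqrt l\,s$ is bounded in $L^2$. Therefore
$$\mathbb E|\sqrt l\,s-J|\to0.\tag{5}$$
Moreover $(\tilde U_t,\,z+(X_t^0-l)/\sqrt l)$ converges in law to $(B_\tau,B_1)$. Since $\kappa P(1-P)\le P'$,
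$$\mathbb E\psi^0(t)^2=\mathbb E\big[(\kappa^2P(1-P))(B_\tau)\big]+o(1)\le J+o(1).\tag{6}$$

*One batch.* Given $\psi^0$, the label of $c$ is uniform. So Lemma 4(a) and (6) give
$$\mathbb EZ^0(c)=0,\qquad \mathbb EZ^0(c)^2\le J+o(1),\qquad |Z^0(c)|\le2\mu^{-1/2}.\tag{7}$$
Suppose $c$ holds a defective. By Lemma 4(b) and (5),
$$\mathbb E|\Delta-\mu J|\le\sqrt{\Lambda\mathbb Es}+\mu\,\mathbb E|\sqrt l\,s-J|=O(l^{-1/4})+o(\mu)=o(\mu).$$
With $y=\hat\psi^0(c)$ we have
$$|\operatorname{clip}(y+\Delta)-\operatorname{clip}y-\mu J|\le|\Delta-\mu J|+\mu J\,\mathbf 1\{|y|>\mu^{-1/2}-\mu J\}.$$
The last event has probability $O(\mu)$ by Chebyshev's inequality.

Clipping is 1-Lipschitz. So by Lemma 4(a), the averages subtracted in $Z(c)$ and $Z^0(c)$ differ by at most $(M^{-1}\sum_t(\psi(t)-\psi^0(t))^2)^{1/2}$. By Lemma 4(b) this has expectation $O(l^{-1/4})=o(\mu)$. Hence
$$\mathbb E|Z(c)-Z^0(c)-\mu J|=o(\mu).\tag{8}$$

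*All batches.* Batches are independent. For each used $x$ and each $k$, the number in which $c$ is active is binomial with mean $(1+o(1))\beta/\mu^2\to\infty$. By (7), $S^0(c)$ is a sum of independent centred terms bounded by $2\sqrt\mu$, with total variance at most $\sigma^2+o(1)$.

If $c$ has no defective, then $S(c)=S^0(c)$. Bernstein's inequality and (4) bound the acceptance probability by
$$e^{-(1-\delta)^2\sigma^2/2}+o(1)\le Q^{-1-\delta}+o(1).$$
If $c$ has one defective, then (8) shows that $S(c)-S^0(c)-\sigma^2\to0$ in probability. The rejection probability is thus at most
$$\Pr\big(S^0(c)\le-\delta\sigma^2/2\big)+o(1)\le\frac4{\delta^2\sigma^2}+o(1)\le\frac2{\delta^2\ln Q}+o(1).\qquad∎$$

We turn to the clean-up. It acts on a division with defective set $\mathcal D'$, using a density $q=\Theta(l/d)$. The decoder knows a number $d'$, and we assume
$$\big|q|\mathcal D'|-l\big|\le(z_0+1)\sqrt l,\qquad q(d'-|\mathcal D'|)=o(\sqrt l).\tag{9}$$
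In a *cold start*, $\mathcal K=\emptyset$, and $\zeta$ is to be read as $1$. In a *warm start*, $\zeta\in(0,1/2]$ is fixed, and the decoder has a set $\mathcal K$, independent of the clean-up tests, with $|\mathcal K\triangle\mathcal D'|\le\zeta|\mathcal D'|$. The tests do not depend on $\mathcal K$ or $d'$. In Lemmas 6 and 8, $n$ is large, and the implied constants in the numbers of tests depend only on $z_0$.

**Lemma 6.** *For any partition into cells there is a detector with $O(\sqrt\zeta\,l/q)$ tests and the following property. Suppose at most $d/\ln n$ ordered pairs of distinct items of $\mathcal D'\cup\mathcal K$ share a cell. For each cell $c$ disjoint from $\mathcal K$ with at most one defective, the detector decides whether $c$ holds a defective, with error probability at most $1/4$.*

*Proof.* Let $M'$ be the largest power of two at most $\sqrt\zeta\,l$. Perform $R=\lceil\rho/(2q)\rceil$ independent $(2,M',q)$-batches, where $\rho$ is a constant chosen below. Take $\psi(t)=\kappa(U_t)Y_t$. In a cold start let $\kappa=1$. In a warm start let
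$$\kappa(U)=\mathbf 1\big\{|l-U-q(d'-|\mathcal K|)|\le4\sqrt{\zeta l}\big\}.$$

Without conditioning on $\mathcal A$, a single test contains the cells other than $c$ independently with probability $q$. Call such a cell *plain* if it holds exactly one defective and, in a warm start, exactly one item of $\mathcal K$. There are at least $|\mathcal D'|/3$ plain cells.

Write $X^0_t=X'+X''$, where $X'$ counts the plain cells in the test. Then $X'$ is binomial with variance in $[l/4,2l]$. The variable $X''$ is independent of $X'$ and has variance at most $2l$.

In a warm start put $W=X^0_t-U_t$. Plain cells cancel in $W$, so $(X'',W)$ is independent of $X'$. Also
$$\mathbb EW=q(d'-|\mathcal K|)+o(\sqrt l),\qquad \operatorname{Var}W\le q\big(|\mathcal K\triangle\mathcal D'|+d/\ln n\big)\le2\zeta l.$$

With probability at least $1/2$ we have $|X''-\mathbb EX''|\le3\sqrt l$ and, in a warm start, $|W-\mathbb EW|\le3\sqrt{\zeta l}$. Given any such values, (9) and the local limit theorem show that $X'=l-X''$ with probability $\Omega(l^{-1/2})$. When this happens, $X_t^0=l$ and $\kappa(U_t)=1$. Thus $\mathbb Es=\Omega(l^{-1/2})$. Lemma 4(c) gives $\mathbb Es^2=O(1/l)$.

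In a warm start, $X'$ is an independent summand of $U_t$, so $\mathbb E\psi^0(t)^2\le\Pr(\kappa(U_t)=1)=O(\sqrt\zeta)$. In a cold start this bound is trivial.

By Lemma 4, in a batch where $c$ is active, $\hat\psi(c)$ has second moment $O(\sqrt\zeta)$. Its mean is $0$ if $c$ has no defective, and at least $c_1\zeta^{1/4}$ otherwise, where $c_1=c_1(z_0)>0$. The sum over the batches where $c$ is active thus has variance $O(\rho\sqrt\zeta)$. Its mean is $0$ in the first case and at least $c_1\rho\zeta^{1/4}$ in the second.

Compare this sum with $c_1\rho\zeta^{1/4}/2$. By Chebyshev's inequality the error probability is $O(1/\rho)$, which is at most $1/4$ for a suitable $\rho=\rho(z_0)$. The number of tests is $RM'=O(\sqrt\zeta\,l/q)$. ∎

A majority vote over $r$ independent detectors errs with probability at most $e^{-r/8}$.

The next lemma is due to Larsen, Nelson, Nguyen and Thorup [15]. We quote it from [16, Theorem 3.6], with the list size set equal to the number of tags. As in [16], we apply it with $N'=\Theta(\ln n/\ln\ln n)$ and $H=(\ln n)^{O(1)}$.

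**Lemma 7 ([15], [16]).** *There are absolute constants $c_0>1$ and $\alpha'\in(0,1)$ with the following property. For $N'\le\log n$ and any maps $\mathrm{tag}_1,\dots,\mathrm{tag}_{N'}:[n]\to[H]$, there are maps $e_1,\dots,e_{N'}:[n]\to[H']$, with $H'\le(n^{1/N'}H)^{c_0}$, and a decoder. Its input is $N'$ lists $\mathcal L_j\subseteq[H]\times[H']$, none of which repeats a first coordinate. It returns at most $c_0H$ items, including every $y$ such that $(\mathrm{tag}_j(y),e_j(y))\in\mathcal L_j$ for at least $(1-\alpha')N'$ indices $j$. Given access to the tags, encoding and decoding take time polynomial in $H$ and $\ln n$.*

**Lemma 8.** *Assume (9). From a cold start, or from a warm start with $|\mathcal K\triangle\mathcal D'|=o(d)$, the set $\mathcal D'$ can be recovered with probability $1-o(1)$. This takes $O(\sqrt\zeta\,(l/q)\ln n)$ non-adaptive tests and expected time $d(\ln n)^{O(1)}$.*

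*Proof.* Throw the items independently and uniformly into $\lceil l/q\rceil$ bins. The mean number of items of $\mathcal D'\cup\mathcal K$ in a bin is at most $2$. So with probability $1-o(1)$ no bin has more than $\ln n$ of them. Condition on such an assignment.

Take $H=\lceil\ln^4n\rceil$ and $N'=\lceil3\ln n/(\alpha'\ln\ln n)\rceil$, and choose all tags independently and uniformly. Lemma 7 gives maps $e_j$ with $H'=(\ln n)^{O(1)}$. For each $j$, partition the items into cells according to the triple $(\text{bin},\mathrm{tag}_j,e_j)$. Run $r=O(\ln\ln n)$ detectors on this partition, where $H'e^{-r/8}\le\ln^{-2}n$.

For each bin, list the pairs $(\mathrm{tag},e)$ accepted by majority at index $j$, and delete those whose tag is repeated. Decoding these lists by Lemma 7 gives $d(\ln n)^{O(1)}$ candidates in all.

Fix $y\in\mathcal D'\setminus\mathcal K$. Call $j$ *crowded* if either of the following holds.

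- The item $y$ shares its bin and $j$-th tag with another item of $\mathcal D'\cup\mathcal K$.
- More than $d/\ln n$ ordered pairs of distinct items of $\mathcal D'\cup\mathcal K$ share a bin and a $j$-th tag.

By Markov's inequality, $j$ is crowded with probability $O(\ln^{-2}n)$. These events are independent over $j$.

If $j$ is not crowded, Lemma 6 applies to all $H'$ cells with the bin and tag of $y$. The pair of $y$ is then missing from its list with probability at most $\ln^{-2}n$. Given all the tags, the detectors for different $j$ are independent. Hence $y$ is missing at any prescribed $k$ indices with probability at most $(\ln n)^{-k}$. It fails to be a candidate with probability at most
$$2^{N'}(\ln n)^{-\alpha'N'}\le n^{-3+o(1)}.$$
By a union bound, all of $\mathcal D'\setminus\mathcal K$ is among the candidates with probability $1-o(1)$.

Finally, run $\lceil16\ln n\rceil$ further detectors whose cells are single items. Use them to check each candidate outside $\mathcal K$. To check $\mathcal K$ itself, split it into $O(1/\zeta)$ parts of size at most $\zeta|\mathcal K|/2$. Check each part $\mathcal K'$ on the same tests, using the estimate $\mathcal K\setminus\mathcal K'$, which is still a valid warm start. Each check errs with probability at most $n^{-2}$, so with probability $1-o(1)$ the accepted items form exactly $\mathcal D'$.

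There are $O(\ln n)$ detectors in all. We examine $d(\ln n)^{O(1)}$ cells, each active on average in $O(1)$ batches per detector. Lemma 4(d) gives the time bound. ∎

**Lemma 9.** *Under the assumptions of Section III, and for suitable constants $L$ and $\zeta$, the algorithm has error probability $o(1)$ and decoding time $d(\ln n)^{O(1)}$. It uses at most*
$$(1+O(\delta))\,\frac{\ln(n/d)}{\Gamma}\sum_{x\in\mathcal G}x$$
*tests, where the implied constant is absolute.*

*Proof.* Fix a typical permutation. First suppose that each division is decoded with the true defectives of the earlier ones. Different positions then use independent tests.

Consider a bucket with at most one defective. The correct reading is the symbol of that defective, or a blank if there is none. By Lemma 5 and (3), each position is read incorrectly with probability at most $\alpha/2$. By Hoeffding's inequality, more than $\alpha N$ positions are incorrect with probability at most $e^{-\alpha^2N/2}=n^{-\Omega(1)}$. Outside this event the bucket returns its defective, or is discarded if it has none.

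There are $O(d\ln n)$ buckets, and those with several defectives hold $o(d)$ defectives in total. Hence $|\mathcal K_i\triangle\mathcal D_i|=o(d)$ with probability $1-o(1)$.

The set $\mathcal K_i$ is independent of the clean-up tests. Condition (9) holds with $q=lL/x$ and $d'=\hat d/L$ for any used $x$. By Lemma 8, all $L$ divisions are recovered with probability $1-o(1)$. On this event, induction on $i$ shows that the actual decoder performs the same computations.

Since $pv\to1$, we have $R_xM=(1+o(1))\beta l/q_x=(1+o(1))\beta wx/L$. So for each guess $x$, step 3 of the encoder uses
$$NLR_xM=(1+o(1))\frac{x\ln(n/d)}{(1-\delta)^5\,\Gamma}$$
tests. Step 4 uses $O((w/L+\sqrt\zeta)\,x\ln n)$ tests, with a constant depending only on $z_0$. As $\ln n\le\ln(n/d)/(1-\theta)$, this is at most $\delta x\ln(n/d)/\Gamma$ when $L$ is large and $\zeta$ is small.

The decoder reads only the $O(d\ln n)$ tests of the used guesses. In step 1 it examines $O(d\ln^2n)$ cells, each active on average in $O(p^2)$ of these batches. The design stores the active batches and labels of each cell. Since $p\le\ln n$, Lemmas 4(d) and 8 bound the expected time of each step, on a valid input, by $d(\ln n)^{O(1)}$. Stopping the decoder at $\ln n$ times this bound adds $o(1)$ to the error probability. ∎

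The next two lemmas give the converse.

**Lemma 10.** *The function $C$ is non-increasing, with $C(0)=\ln2$ and $C(\infty)=\ln(5/4)$. Uniformly over sums $X$ of independent Bernoulli variables,*
$$I\big(\Pr(X\le l),\Pr(X<u)\big)\le C(\gamma)+o(1).$$

*Proof.* The value $C(0)$ is immediate. Also $C(\infty)=\max_{y\le1/2}(h(y)-2y\ln2)=\ln(5/4)$, attained at $y=1/5$.

Let $\gamma_1<\gamma_2<\infty$ and fix $z_2$. Choose $z_1$ with $\Phi(z_1)+\Phi(z_1+\gamma_1)=\Phi(z_2)+\Phi(z_2+\gamma_2)$. Then $z_1\ge z_2$. So the first pair has the same $a+b$ and no larger $b-a$, which gives $I_{\gamma_1}(z_1)\ge I_{\gamma_2}(z_2)$. Letting $\gamma_2\to\infty$ with $z_2$ fixed extends the monotonicity to $\infty$.

For the last claim, take any sequence of such $X$. Pass to a subsequence along which the two probabilities tend to $a$ and $b$. We must show $I(a,b)\le C(\gamma)$. This is clear if $\gamma=0$. If $a=0$ or $b=1$, the symmetry $I(a,b)=I(1-b,1-a)$ gives $I(a,b)\le C(\infty)$.

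Otherwise let $V=\operatorname{Var}X$. Chebyshev's inequality gives $\mathbb EX-l\le O(\sqrt V)$ and $u-\mathbb EX\le O(\sqrt V)$. So $g=O(\sqrt V)$, which forces $V\to\infty$. Also $V\le\mathbb EX\le l+O(\sqrt V)$, so $V\le(1+o(1))l$. Along a further subsequence, $(l-\mathbb EX)/\sqrt V\to z$ and $g/\sqrt V\to\gamma'\ge\gamma$. The central limit theorem gives $I(a,b)=I_{\gamma'}(z)\le C(\gamma)$. ∎

**Lemma 11.** *Fix any $T$ pools and $\xi>0$, and let $\mathcal D$ be uniform of size $d$. There is a function $\mathcal F$ of $\mathcal D$, taking $d^{O_\xi(1)}$ values, with two properties. Given $\mathcal F$, each $X_t$ is distributed as a sum of independent Bernoulli variables. The conditional mutual information of $f(X_t)$ and $f(X_{t'})$ given $\mathcal F$, averaged over all pairs $(t,t')$, is at most $\xi$.*

*Proof.* A set $\mathcal S$ of pools cuts the items into at most $2^{|\mathcal S|}$ atoms. Let $\mathcal F_{\mathcal S}$ record the number of defectives in each atom. Let $\Psi(\mathcal S)\in[0,\ln3]$ be the average over $t$ of the conditional entropy of $f(X_t)$ given $\mathcal F_{\mathcal S}$.

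Start from $\mathcal S=\emptyset$, and add a pool whenever doing so lowers $\Psi$ by more than $\xi$. This stops with $|\mathcal S|\le(\ln3)/\xi$. Take $\mathcal F=\mathcal F_{\mathcal S}$, which has at most $(d+1)^{2^{|\mathcal S|}}$ values.

For each $t'$, the variable $\mathcal F_{\mathcal S\cup\{t'\}}$ determines both $\mathcal F$ and $f(X_{t'})$. So the mutual information, averaged over $t$, is at most $\Psi(\mathcal S)-\Psi(\mathcal S\cup\{t'\})\le\xi$.

Given $\mathcal F$, the defectives are uniform within atoms and independent across atoms. Thus $X_t$ is a sum of independent hypergeometric variables. Each of these is distributed as a sum of independent Bernoulli variables [21]. ∎

**Proof of Theorem 1:** (a) Choose $z$ with $I_\gamma(z)>(1-\delta)C(\gamma)$. By Lemma 3, choose $\Lambda$ with $\int_0^1J(z,\tau)\,d\tau>2(1-\delta)C(\gamma)$. By continuity and Fatou's lemma, the Riemann sum $w^{-1}\sum_{k<w}J(z,k/w)$ exceeds the same bound for some $w$.

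Take the single guess $x=d/(1-z/\sqrt l)$, with $\hat d=d$, $z_0=|z|$ and $\Gamma=C(\gamma)$. Then $z_x=z$, so (2) holds. Lemma 9 proves the claim after rescaling $\delta$.

(b) By averaging, it suffices to treat deterministic designs and decoders. Write $C=C(\gamma)$. Adding empty pools, we may assume $T=\lfloor(1-\delta)d\ln(n/d)/C\rfloor$. Fix $\nu\in(0,1/2)$ with $(1-\delta)(C+4\nu)<C$. Take $\mathcal F$ from Lemma 11, and put
$$\pi_t^{\mathcal F}(y)=(1-\nu)\Pr(Y_t=y\mid\mathcal F)+\frac\nu2,\qquad \iota_t=\ln\frac{\Pr(Y_t\mid\mathcal D)}{\pi_t^{\mathcal F}(Y_t)}.$$
The numerator is almost surely $1/2$ or $1$, so $|\iota_t|\le\lambda:=\ln(2/\nu)$. By Lemmas 10 and 11, for large $n$,
$$\mathbb E[\iota_t\mid\mathcal F]\le C+o(1)-\ln(1-\nu)\le C+3\nu.$$

Outcomes are independent given $\mathcal D$. So for $t\ne t'$, the covariance of $\iota_t$ and $\iota_{t'}$ given $\mathcal F$ is that of a function of $f(X_t)$ and a function of $f(X_{t'})$, both bounded by $\lambda$. Pinsker's and Jensen's inequalities give
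$$\mathbb E\operatorname{Var}\Big(\sum_t\iota_t\Bigm|\mathcal F\Big)\le\lambda^2\big(T+T^2\sqrt{2\xi}\big).$$
Hence $\sum_t\iota_t>T(C+4\nu)$ has probability at most $\lambda^2(1/T+\sqrt{2\xi})/\nu^2$.

Outside this event, the outcome vector $\mathbf y$ satisfies $\Pr(\mathbf y\mid\mathcal D)\le e^{T(C+4\nu)}\prod_t\pi^{\mathcal F}_t(y_t)$. Each $\mathbf y$ is decoded to only one set. Summing over $\mathbf y$ and over the values of $\mathcal F$ gives
$$\Pr(\text{success})\le\frac{\lambda^2(1/T+\sqrt{2\xi})}{\nu^2}+\frac{d^{O_\xi(1)}\,e^{T(C+4\nu)}}{\binom nd}.$$
The last term tends to zero, since $\binom nd\ge(n/d)^d$. Let $n\to\infty$ and then $\xi\to0$. ∎

## V. Proof of Theorem 2

### A. The scheme

We run the algorithm of Section III with a grid of guesses, and add a few tests to estimate $|\mathcal D|$. Fix $\delta<\min\{\epsilon,1/2\}$.

*1) Choice of guesses.* By Lemma 3 there are $z_0$, $\Lambda$ and $\tau_0<1$ with
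$$\int_{-z_0}^{z_0}\int_0^{\tau_0}J(z,\tau)\,d\tau\,dz>2(1-\delta)A(\gamma).$$
Let $\xi>0$ be a small constant. Let $\mathcal G$ consist of the numbers $x=de^{j\xi/\sqrt l}$, $j\in\mathbb Z$, that lie within a factor $e^{(z_0+1)/\sqrt l}$ of the interval $[d,(1+\eta)d]$. Then $|\mathcal G|=O(\sqrt l)$.

Suppose $\hat d-|\mathcal D|=o(d/\sqrt l)$. The values $z_x$ of the used guesses then cover $[-z_0,z_0]$ with spacing $\xi+o(1)$. The function $J$ is nonnegative, and uniformly continuous on the rectangle above. So for small $\xi$ and large $w$, whatever the offset of the grid,
$$\frac\xi w\sum_{x\text{ used}}\sum_{k<w}J(z_x,k/w)\ge2(1-\delta)A(\gamma).$$
Thus (2) holds with $\Gamma=A(\gamma)/\xi$.

*2) Estimation of the number of defectives.* For each $x\in\mathcal G$, perform $\lceil\sqrt l\rceil$ extra tests, each containing every item independently with probability $l/x$. This adds $O(l)=o(d)$ tests.

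Put $z_x^*=\sqrt l\,(1-|\mathcal D|/x)$. Such a test is positive with probability $P_{z_x^*,0}(0)+o(1)$, uniformly in $x$. This follows from the central limit theorem for bounded $z_x^*$, and from Chebyshev's inequality for large $|z_x^*|$. By Hoeffding's inequality, with probability $1-o(1)$ all the empirical frequencies are within $l^{-1/5}$ of their means.

Since $\gamma<\infty$, the map $z\mapsto P_{z,0}(0)$ is a continuous decreasing bijection from $\mathbb R$ to $(0,1)$. Choose the guess whose frequency is closest to $1/2$. Some guess has bounded $z_x^*$, so the chosen one does too. Inverting the map gives $z_x^*+o(1)$. As $|\mathcal D|=x(1-z_x^*/\sqrt l)$, rounding yields an integer $\hat d=|\mathcal D|+o(d/\sqrt l)$. It is independent of the other tests.

*3) Use of the permitted error.* View $[d,(1+\eta)d]$ as a circle, and choose a uniformly random arc of relative length $1-\epsilon+\delta$. The arc is a union of at most two intervals. Perform the tests of Section III only for the guesses within a factor $e^{(z_0+1)/\sqrt l}$ of these intervals.

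Any admissible $|\mathcal D|$ lies in the arc with probability $1-\epsilon+\delta$. When it does and $\hat d$ is accurate, every used guess is retained, and Lemma 9 applies. So the error probability is at most $\epsilon-\delta+o(1)$, and the decoding time is $d(\ln n)^{O(1)}$.

Consecutive guesses differ by $(1+o(1))x\xi/\sqrt l$. Hence the retained guesses sum to
$$(1-\epsilon+\delta+o(1))\,\frac{\eta d\sqrt l}{\xi}+O(d).$$
The last term is negligible because $\eta\sqrt l\to\infty$. By Lemma 9 the number of tests is at most $(1-\epsilon+O(\delta))\,\eta\sqrt l\,d\ln(n/d)/A(\gamma)$, and $\delta$ is arbitrarily small.

### B. The converse

Let $\mathcal D$ be uniform of size $k$, for an integer $k\in[d,(1+\eta)d]$. Let $\mathcal I(q,k)$ be the mutual information between $\mathcal D$ and the outcome of a fixed pool of $qn$ items. We claim that
$$\sup_q\sum_k\frac{\mathcal I(q,k)}k\le\frac{A(\gamma)+o(1)}{\sqrt l}.\tag{10}$$

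The count $X$ in the pool is hypergeometric, with mean $qk$ and variance at most $qk$. Put $z_k=(l-qk)/\sqrt l$. If $|z_k|\ge2\gamma+2$, one of the two outcomes requires $|X-qk|\ge|l-qk|/2$. That outcome has probability at most $4qk/(l-qk)^2$. Since $h(y)=O(y^{3/4})$, we obtain
$$\mathcal I(q,k)=\begin{cases}O(l^{-3/4})&\text{if }qk\notin[l/2,2l],\\ O\big((1+|z_k|)^{-3/2}\big)&\text{if }qk\in[l/2,2l].\end{cases}$$
As $\sum_k1/k=O(1)$, terms of the first kind contribute $o(l^{-1/2})$.

If there are terms of the second kind, then $q=\Theta(l/d)$, and the $z_k$ are equally spaced with step $q/\sqrt l\to0$. For these terms $\sqrt l/k\le2q/\sqrt l$. So for fixed $z_1\ge1$, those with $|z_k|>z_1$ contribute $O(z_1^{-1/2}l^{-1/2})$.

For $|z_k|\le z_1$ we have $\sqrt l/k=(1+o(1))q/\sqrt l$ and $\operatorname{Var}X=(1+o(1))l$. By [21] and the central limit theorem, $\mathcal I(q,k)=I_\gamma(z_k)+o(1)$ uniformly. After multiplication by $\sqrt l$, these terms form part of a Riemann sum for the nonnegative function $I_\gamma$, up to $o(1)$. Letting $z_1\to\infty$ proves (10).

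Now take a scheme with $T$ tests and error probability at most $\epsilon$ for every admissible $\mathcal D$. Let $q_tn$ be the size of pool $t$, which may be random. Outcomes are independent given $\mathcal D$ and the design. So for each $k$, Fano's inequality gives
$$(1-\epsilon)\,k\ln(n/k)-\ln2\le\mathbb E\sum_{t=1}^T\mathcal I(q_t,k).$$
Divide by $k$ and sum over the $(1+o(1))\eta d$ admissible values. Since $\ln(n/k)=(1+o(1))\ln(n/d)$, inequality (10) yields
$$(1-\epsilon-o(1))\,\eta d\ln(n/d)\le T\,\frac{A(\gamma)+o(1)}{\sqrt l}.$$
This matches the scheme of Section V-A and proves Theorem 2. ∎
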